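# MINIMAX BAYES ESTIMATION IN REGRESSION WITH AN ARBITRARY DESIGN

Claude

*Autonomous unpublished manuscript*

A regression function on $\mathbb R^m$ is observed with independent normal errors at $n$ fixed points, about which nothing is assumed. Its prior is known only to satisfy a Hölder condition, of a given order $s>0$, in $p$th mean. A prior is constructed which is least favorable, up to a constant, at all points of $\mathbb R^m$ at once. It follows that, under $L^p(\nu)$ loss, the minimax Bayes and frequentist minimax risks both have the order of the $\nu$-integral of the pointwise minimax risk. The constants depend only on $s$, $m$ and $p<\infty$. For $p=2$ the result extends to random designs with any known distribution, at a bounded signal-to-noise ratio. For every fixed design, the risk over Sobolev classes with exponent $q>m$, $q\ge p$, and the attainable widths of confidence bands are also determined up to constants. For Hölder classes and $p=2$, the least favorable prior can be chosen without reference to the design if and only if $s$ is not an integer and either $m=1$ or $s<1$.

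*AMS subject classifications.* Primary 62G08; secondary 62C10, 62C20.
*Key words and phrases.* Minimax estimates, least favorable priors, irregular design, covariate shift, confidence bands.

**1. Introduction.** Let $t_1,\dots,t_n$ be points of $\mathbb R^m$, not necessarily distinct, and suppose that the data are

$$Y_i=f(t_i)+\varepsilon_i, \tag{1}$$

where the $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables, independent of $f$. The function $f$ is to be estimated with loss $\int|\hat f-f|^p\,d\nu$. The measure $\nu$ describes where predictions are wanted. It need not be related to the design, a situation known as covariate shift.

Heckman and Woodroofe (1991) proposed to express a belief in smoothness by moment bounds on the prior, and to minimize the largest Bayes risk consistent with those bounds. They evaluated the resulting risk for equally spaced points on a line. One would like to know the size of such a risk for any design, whether moment bounds are really weaker than bounds which hold surely, and which priors are least favorable.

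For a single value $f(x)$ the answer is classical. If $F$ is a Hölder ball of order $s$, the minimax risk at $x$ has the order of $\omega(x)^p$, where

$$\omega(x)=\sup\Big\{|f(x)|: f\in F,\ \sum f(t_i)^2\le\sigma^2\Big\}. \tag{2}$$

Thus the global risk is at most a multiple of $\int\omega^p\,d\nu$. The bound is sharp only if the extremal functions for different $x$ can be combined into one prior. For a well spread design this is easy, because they are bumps with a common local bandwidth. In general they are not. If $s>1$ and the design lies on a smooth plane curve, a function can vanish on the whole curve and still have a large gradient. Moving the points very slightly can change $\omega$ by an arbitrarily large factor, and such effects can occur at many scales in the same design.

We show that the bound is nevertheless always sharp. The usual local bandwidth is replaced by a fixed number of bandwidths, as many as there are coefficients in a Taylor polynomial. Each varies slowly in space, whatever the design. Functions attached to these bandwidths overlap boundedly, and together they are nearly extremal everywhere.

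The least favorable prior is constructed in Section 2, where Sobolev classes are also treated. Section 3 characterizes the attainable confidence bands. Section 4 gives an explicit formula for the risk when $m=1$ or $s\le1$, and determines when the prior can ignore the design. Earlier work is discussed in Section 5.

**2. Least favorable priors for a general design.** Fix an integer $k\ge0$, $0<\alpha\le1$ and $\kappa\ge1$. A *gauge* is a positive function $\gamma(x,\delta)$, $x\in\mathbb R^m$, $0<\delta\le1$, such that

$$\frac a\kappa\le\frac{\gamma(x,a\delta)}{\gamma(x,\delta)}\le a^\alpha,\qquad \gamma(y,\delta)\le\kappa\gamma(x,\delta) \tag{3}$$

for $0<a\le1$ and $|x-y|\le\delta$. Let $F=F(\gamma)$ consist of the $f\in C^k(\mathbb R^m)$ with

$$|\partial^\beta f(x)|\le\gamma(x,1)\quad(|\beta|\le k),\qquad |\partial^\beta f(x)-\partial^\beta f(y)|\le\gamma(x,|x-y|)\quad(|\beta|=k)$$

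for all $x,y$ with $0<|x-y|\le1$. The gauge $L\delta^\alpha$ gives the *Hölder ball* of order $s=k+\alpha$.

For $1\le p<\infty$, let $\Omega_p=\Omega_p(\gamma)$ be the class of priors under which these bounds hold in $p$th mean. Precisely, $f$ is a measurable random field with finite $p$th moments, and $x\mapsto E\{\zeta f(x)\}$ belongs to $F$ for every random variable $\zeta$ in the unit ball of $L^{p/(p-1)}$. Thus a bound on a linear functional which holds over $F$ holds in $L^p$ norm under the prior. All priors on $F$ belong to $\Omega_p$. For $k=0$ and $p=2$ the conditions are $Ef(x)^2\le\gamma(x,1)^2$ and the variogram bound $E\{f(x)-f(y)\}^2\le\gamma(x,|x-y|)^2$.

For a class of priors $\Omega$, put

$$R(\Omega)=\inf_{\hat f}\ \sup_{\Omega}\ E\int|\hat f-f|^p\,d\nu,$$

the infimum being over all estimators. The frequentist risk $R(F)$ is obtained by using point masses.

Let $\mu$ put mass $\sigma^{-2}$ at each $t_i$. The design is nonrandom unless otherwise stated. In a *random design* the $t_i$ are an independent sample from a distribution $\tau$, independent of $f$ and the errors, and $\mu=n\tau/\sigma^2$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $\langle w,Y\rangle=\sigma^{-2}\sum w(t_i)Y_i$. In agreement with (2), let

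$$F_1=\{f\in F:\|f\|\le1\},\qquad \omega(x)=\sup_{f\in F_1}|f(x)|.$$

The positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $k,m,\alpha,\kappa$ and the exponents $p,q$ when present. They never depend on $n$, $\sigma$, $\nu$ or the design.

THEOREM 1. *Let $\gamma$ be a gauge and $1\le p<\infty$. For every design:*

(a) *There is a linear estimator with $E|\hat f(x)-f(x)|^p\le C\omega(x)^p$ for all $x$ and all priors in $\Omega_p$.*

(b) *There is a prior on $F$ under which $E|\tilde f(x)-f(x)|^p\ge c\,\omega(x)^p$ for all $x$ and all estimators $\tilde f$.*

*Consequently, for every $\sigma$-finite Borel measure $\nu$,*

$$c\int\omega^p\,d\nu\le R(F)\le R(\Omega_p)\le C\int\omega^p\,d\nu. \tag{4}$$

*If $p=2$ and $M=\sup_x\gamma(x,1)<\infty$, the same holds for every random design, with $C$ replaced by $1+M^2/\sigma^2$. The estimator then depends on $\tau$.*

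PROOF. Norm the span of $F$ so that $F$ is its unit ball, and give its product with $L^2(\mu)$ the maximum norm. Let $\ell$ be a linear functional bounded on $F_1$. The Hahn–Banach theorem, applied to the diagonal of the product, gives $w\in L^2(\mu)$ with

$$\sup_{f\in F}|\ell(f)-\langle w,f\rangle|+\|w\|\le\sup_{F_1}|\ell|. \tag{5}$$

Let $w_x$ minimize $\sup_F|f(x)-\langle w,f\rangle|^2+\|w\|^2$. By (5) the minimum is at most $\omega(x)^2$. The criterion is strongly convex and $F$ is equicontinuous, so $w_x$ is continuous in $x$.

Put $\hat f(x)=\langle w_x,Y\rangle$. Under a prior in $\Omega_p$, the bias $\langle w_x,f\rangle-f(x)$ has $L^p$ norm at most its supremum over $F$. For a nonrandom design the remaining error is $N(0,\|w_x\|^2)$. For a random design it is centered given $f$, and its mean square is at most $(1+M^2/\sigma^2)\|w_x\|^2$. This proves (a).

For (b), take the families $\mathcal G_1,\dots,\mathcal G_N$ of Lemma 1 below. Choose one of them uniformly at random, and let $f=\frac12\sum\xi_gg$, the sum being over that family and the $\xi_g$ being independent random signs. At most two terms contribute to the derivatives at any two points, so $f\in F$.

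Fix $x$, and take $g$ with $|g(x)|\ge c\,\omega(x)$. Its family is chosen with probability $1/N$. Given this event and the other signs, the two possible regression functions differ by $g$. The two laws of the data have Kullback–Leibler divergence $\|g\|^2/2\le1/2$, and hence total variation distance at most $1/2$. Any estimator therefore errs at $x$ by at least $|g(x)|/2$ with conditional probability at least $1/4$. This proves (b), and (4) follows by integration. □

The substance of the theorem is the following deterministic fact.

LEMMA 1. *Let $\mu$ be any finite measure. There are $N\le C$ families $\mathcal G_1,\dots,\mathcal G_N\subset F_1$, the supports within each family being disjoint and locally finite, such that for every $x$ some $g\in\bigcup\mathcal G_r$ has $|g(x)|\ge c\,\omega(x)$.*

The proof requires some notation and two further lemmas. Let $\mathcal P$ be the space of polynomials of degree at most $k$, let $D=\dim\mathcal P$, and let $J_xf\in\mathcal P$ be the Taylor polynomial of $f$ at $x$. Let $U(x,\delta)$ be the closed ball with center $x$ and radius $\delta$, and put

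$$B_{x,\delta}=\{P\in\mathcal P:|\partial^\beta P(x)|\le\delta^{k-|\beta|}\gamma(x,\delta),\ |\beta|\le k\}.$$

Fix a smooth $\phi$, $0\le\phi\le1$, which equals 1 near the origin and is supported in $U(0,1/3)$.

A *body* is a compact symmetric convex subset of $\mathcal P$ with interior points. The norm with unit ball $S$ is written $\|\cdot\|_S$. By John's theorem there is a Euclidean norm with $|P|\le\|P\|_S\le\sqrt D|P|$. Also, $S$ contains a basis in which all its elements have coordinates in $[-1,1]$; take a basis of maximal determinant. We call this an *extremal basis*.

LEMMA 2. *Let $0<a,\delta\le1$.*

(i) *$B_{x,a\delta}\subset a^\alpha B_{x,\delta}$ and $B_{x,\delta}\subset\kappa a^{-k-1}B_{x,a\delta}$.*

(ii) *If $|x-y|\le\delta$, then $B_{x,\delta}\subset CB_{y,\delta}$, and $J_xf-J_yf\in CB_{x,\delta}$ for $f\in F$.*

(iii) *If $f\in F\cup\mathcal P$ and $J_xf\in B_{x,\delta}$, then $cf\,\phi((\cdot-x)/\delta)\in F$, where $c\le1$.*

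PROOF. Parts (i) and (ii) follow from (3) and Taylor's formula. For (iii), let $g=f\phi((\cdot-x)/\delta)$. On $U(x,\delta)$ the derivatives of $f$ of order $j\le k$ are bounded by $C\delta^{k-j}\gamma(x,\delta)$, and hence so are those of $g$. This gives the first condition defining $F$.

Now let $|\beta|=k$ and $|y-z|=r\le1$, with $y$ or $z$ in the support of $g$. If $r\le\delta/2$, both points lie in $U(x,\delta)$, and Leibniz's rule gives

$$|\partial^\beta g(y)-\partial^\beta g(z)|\le\gamma(y,r)+C(r/\delta)\gamma(x,\delta).$$

If $r>\delta/2$, the left side is at most $C\gamma(x,\delta)$. By (3), each bound is at most $C\gamma(y,r)$. □

LEMMA 3. *Let $S$ and $B$ be bodies, and let $B'\subset B$ be a body or $\{0\}$. Suppose that $S\subset V+B'$ for some subspace $V$ of dimension at most $j$, but that $S\not\subset V'+KB$ for every subspace $V'$ of dimension less than $j$. Then*

$$S\cap B\subset D(S\cap B')+3D^{3/2}K^{-1}S.$$

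PROOF. Let $E$ be the orthogonal complement of $V$ for the John norm of $B'$. If $B'=\{0\}$, then $V=\mathcal P$ and we take $E=\{0\}$. Projecting $S\subset V+B'$ onto $E$ shows that $S\cap E\subset\sqrt DB'$. From now on use the John norm $|\cdot|$ of $S$. Every $P\in E$ with $|P|\le1$ then lies in $D(S\cap B')$.

Let $P\in S\cap B$ and write $P=P'+P''$, with $P'\in E$ and $P''\perp E$. Then $P'\in D(S\cap B')$, $|P''|\le1$ and $\|P''\|_B\le D+1$. Suppose that $P''\ne0$. The orthogonal complement $V'$ of the span of $E$ and $P''$ has dimension less than $j$. Decomposing the elements of $S$ orthogonally gives

$$S\subset V'+\{D+(D+1)/|P''|\}B\subset V'+(3D/|P''|)B.$$

Hence $|P''|<3D/K$, and $\|P''\|_S\le3D^{3/2}/K$. □

PROOF OF LEMMA 1. Let $S_x=\{J_xf:f\in F_1\}\subset B_{x,1}$. This set is compact by the Arzelà–Ascoli theorem and Fatou's lemma. It is a body, since $F_1$ contains a small multiple of each smooth compactly supported function.

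*The bandwidths.* For $1\le j\le D$, let $h_j(x)$ be the smallest $\delta\in\{1,\frac12,\frac14,\dots\}$ such that

$$S_x\subset V+B_{x,\delta}\quad\text{for some subspace $V$ with }\dim V<j.$$

It exists, because $\delta=1$ qualifies and small $\delta$ do not. Suppose that $\delta=\max\{h_j(x),|x-y|\}\le1$. Lemma 2(ii) gives $S_y\subset S_x+CB_{x,\delta}\subset V+C'B_{y,\delta}$. By Lemma 2(i), and since $h_j\le1$, there is a constant $A\ge1$ such that, for all $x$ and $y$,

$$h_j(y)\le A\max\{h_j(x),|x-y|\}.$$

Put $r_j=h_j/(2A)$. Then

$$U(x,r_j(x))\cap U(y,r_j(y))\ne\emptyset\quad\text{implies}\quad A^{-1}\le h_j(y)/h_j(x)\le A. \tag{6}$$

Indeed, $h_j(y)>Ah_j(x)$ would give $h_j(y)\le A|x-y|\le\{h_j(x)+h_j(y)\}/2$, a contradiction.

*The functions.* Let $0<\eta\le1/2$. Until $\eta$ is chosen, constants do not depend on it. Let $T_j$ be a maximal set of points $t$ for which the balls $U(t,\eta r_j(t))$ are disjoint. For $t\in T_j$, take an extremal basis $P_1,\dots,P_D$ of $S_t\cap B_{t,r_j(t)}$. By Lemma 2(iii) there are $g_{j,t,l}\in F_1$, supported in $U(t,r_j(t))$, with $J_tg_{j,t,l}=cP_l$.

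*The Taylor polynomials which they generate.* Fix $x$, and abbreviate $h_j(x)$ to $h_j$. Let $G$ be the convex hull of all the $\pm J_xg_{j,t,l}$. Put $K_j=S_x\cap B_{x,h_j}$ and $K_{D+1}=\{0\}$. The definition of $h_1$ gives $K_1=S_x$.

By maximality and (6), there is $t\in T_j$ with

$$|x-t|\le\eta h_j,\qquad h_j/(2A^2)\le r_j(t)\le h_j/2.$$

Let $f\in F_1$ have $J_xf\in K_j$. Lemma 2(i) and (ii) show that $J_tf\in C(S_t\cap B_{t,r_j(t)})$. Hence there are $|a_l|\le C$ for which $f^*=f-\sum_la_lg_{j,t,l}$ satisfies $J_tf^*=0$. Since $f^*\in CF_1$, Lemma 2(ii) gives $J_xf^*\in C(S_x\cap B_{x,\eta h_j})$. Thus

$$K_j\subset CG+C(S_x\cap B_{x,\eta h_j}). \tag{7}$$

Next,

$$S_x\cap B_{x,\eta h_j}\subset DK_{j+1}+C\eta^\alpha S_x. \tag{8}$$

This is trivial if $j<D$ and $h_{j+1}\ge\eta h_j$. Otherwise apply Lemma 3 with $B=B_{x,\eta h_j}$, $K=(2\eta)^{-\alpha}$ and $B'=B_{x,h_{j+1}}$, or $B'=\{0\}$ if $j=D$. Its first hypothesis holds by the definition of $h_{j+1}$, or with $V=\mathcal P$ if $j=D$. Its second holds by the minimality of $h_j$, since $KB\subset B_{x,h_j/2}$.

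Applying (7) and (8) for $j=1,\dots,D$ yields

$$S_x\subset C_1G+C_1\eta^\alpha S_x,$$

with $C_1$ independent of $x$ and $\eta$. Now fix $\eta$ so that $C_1\eta^\alpha\le1/2$. Taking the supremum of any linear functional $\ell$ on $\mathcal P$ over both sides gives

$$\sup_{S_x}\ell\le2C_1\sup_{j,t,l}|\ell(J_xg_{j,t,l})|. \tag{9}$$

The choice $\ell(P)=P(x)$ gives the required inequality.

*The families.* By (6) and a comparison of volumes, any ball $U(x,r_j(x))$ meets at most $N_0\le C$ of the balls $U(t,r_j(t))$, $t\in T_j$. These balls are therefore locally finite, and a greedy coloring divides them into $N_0$ classes of disjoint balls. Form one family for each choice of $j$, $l$ and color. Then $N=D^2N_0$. □

REMARK. By (9), the same prior is least favorable, up to a constant, for every derivative of order at most $k$. Lemma 1 also makes the risk explicit when $\nu$ is proportional to $\mu$. For a Hölder ball,

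$$\int\omega^2\,d\mu\asymp\sup\sum_j\min\Big\{1,\ L^2\int(r_j-|t-x_j|)_+^{2s}\,d\mu(t)\Big\},$$

the supremum being over disjoint balls $U(x_j,r_j)$ with $r_j\le1$. For the upper bound, note that a member of $F$ supported in $U(x,r)$ is bounded by $CL(r-|t-x|)_+^s$. For the lower bound, use multiples of $cLr^{-s}(r^2-|t-x|^2)_+^s\in F$.

The constraint of Heckman and Woodroofe bounds the expected total roughness of $f$, and leaves the prior free to decide where $f$ is rough. Variable gauges allow such constraints to be treated as well. Let

$$\|f\|_W^q=\sum_{|\beta|\le k+1}\int|\partial^\beta f|^q\,dx.$$

Let $W$ be the Sobolev ball $\|f\|_W^q\le\rho$, and let $\Omega_W$ be the class of priors with $E\|f\|_W^q\le\rho$.

THEOREM 2. *Let $m<q<\infty$ and $1\le p\le q$. For every design and every finite measure $\nu$,*

$$R(W)\asymp R(\Omega_W)\asymp H:=\sup\sum_j\int|g_j|^p\,d\nu,$$

*where the supremum is over finite families with disjoint supports, $\|g_j\|\le1$ and $\sum\|g_j\|_W^q\le\rho$. The order of $R(\Omega_W)$ is attained by a linear estimator.*

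PROOF. Given such a family, the prior $\sum\xi_jg_j$ with independent signs is carried by $W$. Every test of one sign errs with probability at least $\Phi(-1)$, where $\Phi$ is the standard normal distribution function. As in Theorem 1, $R(\Omega_W)\ge R(W)\ge\Phi(-1)H$.

Fix a prior in $\Omega_W$ and let $v=(\sum_{|\beta|\le k+1}E|\partial^\beta f|^q)^{1/q}$. Then $\int v^q\le\rho$, and we may assume that $v\not\equiv0$. Let $r=(m+q)/2$. Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator, with norm $C_0$ on $L^{q/r}$, and define $u$ by

$$u^r=\sum_{j\ge0}(2C_0)^{-j}\mathcal M^j(v^r).$$

Then $u\ge v$, $\int u^q\le C\rho$ and $\mathcal M(u^r)\le2C_0u^r$. The last inequality says that the average of $u^r$ over a ball is at most $2C_0$ times its essential infimum there. Hence

$$\gamma(x,\delta)=C_2\,\delta\Big(\delta^{-m}\int_{U(x,\delta)}u^r\Big)^{1/r}$$

is a gauge with $\alpha=1-m/r$ and $\kappa\le C$. Moreover $\gamma(x,\delta)\le C\delta u(x)$ for almost every $x$.

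If $\zeta$ is in the unit ball of $L^{p/(p-1)}$, the derivatives of $E\zeta f$ through order $k+1$ are bounded by $v$, because $p\le q$. Morrey's inequality with exponent $r>m$ then shows that $E\zeta f\in F(\gamma)$, for a suitable constant $C_2$. So the prior lies in $\Omega_p(\gamma)$. By Theorem 1(a) and Lemma 1, a linear estimator has Bayes risk at most

$$C\int\omega^p\,d\nu\le C\sum_{i=1}^N\sum_{g\in\mathcal G_i}\int|g|^p\,d\nu .$$

Difference quotients show that each $g\in F(\gamma)$ has weak derivatives through order $k+1$ bounded by $Cu$. Since the supports are disjoint, $\sum_{g\in\mathcal G_i}\|g\|_W^q\le C\rho$. The Bayes risk is therefore at most $CH$.

The weights of this estimator satisfy $\|w_x\|\le\gamma(x,1)\le C\rho^{1/q}$. All weight functions obeying this bound form a convex, weakly compact subset of $L^2(\nu;L^2(\mu))$. On that set the Bayes risk is finite, convex and norm continuous, hence weakly lower semicontinuous. It is affine on the convex set $\Omega_W$. Under these conditions the minimum and supremum may be interchanged [Fan (1953)]. Thus one linear estimator has risk at most $CH$ throughout $\Omega_W$. □

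**3. Confidence bands for a general design.** Uniform error is not determined by $\omega$ alone, because it depends on the number of separate places at which an error can occur. In this section $F$ is either $F(\gamma)$, with $\sup_x\gamma(x,1)<\infty$, or the Sobolev ball $W$, with $m<q<\infty$. Let $b:\mathbb R^m\to(0,\infty]$ be a proposed half-width, with $\inf b>0$. Infinite values mark points of no interest. Define

$$Z(b)=\sup\sum_j\exp(-\|g_j\|^2),$$

where the supremum is over finite families in $F$ with disjoint supports, each member satisfying $|g_j(x)|\ge b(x)$ for some $x$.

THEOREM 3. *For every design and every estimator,*

$$\sup_{f\in F}\Pr\{|\hat f(x)-f(x)|>b(x)/3\text{ for some }x\}\ge\tfrac14\min\{Z(b),1\}.$$

*Conversely, if $Z(b)\le1/2$, there is an estimator with*

$$\sup_{f\in F}\Pr\{|\hat f(x)-f(x)|>Cb(x)\text{ for some }x\}\le Z(b).$$

PROOF. Let $\epsilon$ be the first supremum, and take a family with sum $z>0$. Give $g_j$ the prior probability $z^{-1}\exp(-\|g_j\|^2)$. The $g_j$ are orthogonal in $L^2(\mu)$, so the likelihood ratio of this mixture has second moment at most $1+1/z$ under $f=0$. The event that $|\hat f|>b/3$ somewhere has probability at most $\epsilon$ under $f=0$, and at least $1-\epsilon$ under the mixture. Schwarz's inequality gives $(1-\epsilon)^2\le\epsilon(1+1/z)$, whence $\epsilon\ge\frac14\min(z,1)$.

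For the converse, note first that Lemma 2 also holds for $W$, with $\gamma=C\rho^{1/q}\delta^{1-m/q}$. Indeed $W\subset F(\gamma)$ by Morrey's inequality. In (iii), the terms of Leibniz's rule which do not contain a derivative of $f$ of order $k+1$ are bounded by $C\gamma/\delta$ on $U(x,\delta)$, so their $L^q$ norms are at most $C\rho^{1/q}$.

Let $z=Z(b)$ and $\lambda_i=2^{i-1}$, $0\le i\le I$, where $I\ge1$ and $\lambda_I\ge\sup_F\|f\|$. Consider the bodies

$$S_x^i=\{J_xf:f\in F,\ \|f\|\le\lambda_i\}.$$

Call a ball $U(x,\delta)$, $\delta\in\{1,\frac12,\dots\}$, *$i$-active* if it supports some $g\in F$ with $\|g\|\le\lambda_i$ and $|g(x)|\ge b(x)$. Such a $g$ has zero Taylor polynomial on the boundary, so the radii of active balls are bounded below, by Lemma 2(ii). A disjoint collection of $i$-active balls has at most $z\exp(\lambda_i^2)$ members. In particular, no ball is 0-active.

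For each $i$, choose $i$-active balls successively, each of the smallest radius among those disjoint from its predecessors. Let $T_i$ be the set of centers. It has at most $z\exp(\lambda_i^2)$ points. For every $i$-active $U(x,\delta)$, some $t\in T_i$ has $|x-t|\le2\delta$.

For $t\in T_i$, apply (5), with $\mu/\lambda_i^2$ in place of $\mu$, to the coordinates of $J_tf$ in an extremal basis of $S_t^i$. After rescaling, this gives $w_{i,t,1},\dots,w_{i,t,D}$ with $\|w_{i,t,l}\|\le1$ such that

$$f\in F\ \text{ and }\ \max_l|\langle w_{i,t,l},f\rangle|\le\lambda_i\quad\text{imply}\quad J_tf\in2DS_t^i. \tag{10}$$

For a large constant $K\ge1$, the inequalities $|\langle w_{i,t,l},\varepsilon\rangle|\le K\lambda_i$ all hold except with probability at most

$$Dz\sum_i\exp\{(1-K^2/2)\lambda_i^2\}\le z.$$

Fix a sequence in $F$ which is dense for $\|\cdot\|$. Let $\hat f$ be its first member satisfying all the inequalities $|\langle w_{i,t,l},Y\rangle-\langle w_{i,t,l},\hat f\rangle|\le2K\lambda_i$, or zero if there is none. Outside the exceptional event such a member exists, and $e=(\hat f-f)/(3K)$ satisfies the hypothesis of (10) for every $i$ and $t\in T_i$.

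Fix $x$ with $b(x)<\infty$. Let $\delta_i$ be the smallest radius of an $i$-active ball centered at $x$, or 1 if there is none. Then $1=\delta_0\ge\delta_1\ge\cdots$, and

$$J_xe\in CS_x^i+CB_{x,\delta_i},\qquad 0\le i\le I.$$

If there is no active ball, this holds because $J_xe\in B_{x,1}$. Otherwise take $t\in T_i$ within $2\delta_i$ of $x$, use (10), and pass from $t$ to $x$ by two applications of Lemma 2(ii). Also $J_xe\in B_{x,\delta_0}\cap S_x^I$.

The ball $U(x,\delta_i/2)$ is not $i$-active. By Lemma 2(iii), $|P(x)|\le Cb(x)$ on $S_x^i\cap B_{x,\delta_i/2}$. Since $S_x^{i+1}\subset2S_x^i$, the same holds on $S_x^{i+1}\cap B_{x,\delta_i}$ with a larger constant. Lemma 4 now gives $|e(x)|\le Cb(x)$. □

Adding the errors from the levels $i$ would have cost a factor $I$. The next lemma removes that factor.

LEMMA 4. *Let $I\ge1$, and let $S_0\subset\dots\subset S_I$ and $B_0\supset\dots\supset B_I$ be symmetric convex subsets of $\mathcal P$. Let $\ell$ be a linear functional with $|\ell|\le1$ on $S_{i+1}\cap B_i$ for $0\le i<I$. If $P\in B_0\cap S_I$, and $P\in S_i+B_i$ for all $i$, then $|\ell(P)|\le(D+1)(4D+3)$.*

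PROOF. Choose $P_i\in S_i$ with $P-P_i\in B_i$, taking $P_0=0$ and $P_I=P$. For $i<j$ we have $P_j-P_i\in2(S_j\cap B_i)$. In particular, $\ell(P_i)$ changes by at most 2 at each step.

Suppose that $\ell(P)>(D+1)(4D+3)$. For $0\le l\le D+1$, let $i_l$ be the first index with $\ell(P_i)\ge l(4D+3)$. The $D+1$ increments $Q_l=P_{i_l}-P_{i_{l-1}}$ satisfy $\ell(Q_l)>4D$. They are linearly dependent, say $\sum a_lQ_l=0$ with $\max|a_l|=1$. For $1\le j\le D$,

$$\sum_{l\le j}a_lQ_l=-\sum_{l>j}a_lQ_l\in2D(S_{i_j}\cap B_{i_j}).$$

Thus $|\ell|\le2D$ on every partial sum, and $|a_l|\ell(Q_l)\le4D$ for every $l$. This is a contradiction. The same argument applies to $-\ell$. □

**4. Explicit risks and priors which ignore the design.** Suppose first that $m=1$ or $k=0$. Let $\mathbf z(u)=(1,u,\dots,u^k)^t$ and $\mathbf e=(1,0,\dots,0)^t$, both being the scalar 1 when $k=0$. Define the local moment matrix

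$$M_\delta(x)=\int_{U(x,\delta)}\mathbf z\Big(\frac{t-x}\delta\Big)\mathbf z\Big(\frac{t-x}\delta\Big)^t\,d\mu(t).$$

THEOREM 4. *If $m=1$ or $k=0$, then for every gauge, every finite measure $\mu$ and every $x$,*

$$\omega(x)^2\asymp\sup_{0<\delta\le1}\mathbf e^t\big\{M_\delta(x)+\delta^{-2k}\gamma(x,\delta)^{-2}I_{k+1}\big\}^{-1}\mathbf e. \tag{11}$$

PROOF. For a positive definite matrix $A$, $\mathbf e^tA^{-1}\mathbf e$ is the maximum of $(\mathbf e^t\mathbf a)^2$ subject to $\mathbf a^tA\mathbf a\le1$. So the right side of (11) has the order of $\omega_0(x)^2$, where

$$\omega_0(x)=\sup\Big\{|P(x)|:0<\delta\le1,\ P\in B_{x,\delta},\ \int_{U(x,\delta)}P^2\,d\mu\le1\Big\}.$$

Lemma 2(iii) gives $\omega\ge c\,\omega_0$. For the converse, let $f\in F_1$ and $U=U(x,\delta)$. We claim that there is $P\in\mathcal P$ with

$$\int_UP^2\,d\mu\le1,\qquad J_xf-P\in CB_{x,\delta}. \tag{12}$$

If $k=0$, take the $\mu$-average of $f$ over $U$, or $f(x)$ if $\mu(U)=0$.

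Let $m=1$. If the restriction of $\mu$ to $U$ has at most $k$ support points, let $P$ interpolate $f$ at $k+1$ points of $U$ which include them. Otherwise let $P$ be the least squares approximation to $f$ on $U$. Then $f-P$ again has $k+1$ zeros in $U$. For if it had fewer, some member of $\mathcal P$ would have the same sign wherever $f-P\ne0$, contradicting orthogonality. In both cases $\int_UP^2\,d\mu\le\int_Uf^2\,d\mu$. By Rolle's theorem, each derivative of $f-P$ through order $k$ has a zero in $U$. The $k$th is thus bounded by $2\gamma(x,\delta)$ on $U$, and integration gives (12).

Now let

$$S_i=\Big\{P:\int_{U(x,2^{-i})}P^2\,d\mu\le2\Big\},\qquad B_i=CB_{x,2^{-i}}.$$

By (12), $J_xf\in S_i+B_i$. Also $J_xf\in B_0$, and $J_xf\in S_I$ for large $I$, because $f(x)^2\mu\{x\}\le1$. By Lemma 2(i), $|P(x)|\le C\omega_0(x)$ on $S_{i+1}\cap B_i$. Lemma 4 gives $|f(x)|\le C\omega_0(x)$. □

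The prior of Theorem 1 depends on the design, whereas a statement of belief about $f$ should not. Fix $\sigma$ and a Hölder ball of order $s$. Call a prior in $\Omega_2$ *universal* if its Bayes risk for $f(x)$, under squared error, is at least a fixed positive multiple of $\omega(x)^2$ for all designs and all $x$.

THEOREM 5. *A universal prior exists if and only if $s$ is not an integer and either $m=1$ or $s<1$. In that case the centered stationary Gaussian (Matérn) prior with spectral density $cL^2(1+|\xi|^2)^{-s-m/2}$ is universal. Its posterior variance at $x$ is $\asymp\omega(x)^2$.*

PROOF. Suppose that the conditions hold. The reproducing kernel space of the Gaussian prior is the $L^2$ Sobolev space of order $s+m/2$; write $\|\cdot\|_*$ for its norm. The functions $E\zeta f$ with $E\zeta^2\le1$ form its unit ball. As $s$ is not an integer, the Sobolev embedding theorem puts this ball inside $F$ when $c$ is small. So the prior lies in $\Omega_2$, and its posterior variance is at most $C\omega(x)^2$, by Theorem 1(a).

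That variance equals $\sup\{g(x)^2:\|g\|_*^2+\|g\|^2\le1\}$. Take $P$ and $\delta$ as in the definition of $\omega_0$, and let $g=P\phi((\cdot-x)/\delta)$. Then $\|g\|\le1$. Also $g=L\delta^sg_0((\cdot-x)/\delta)$, where $g_0$ ranges over a fixed bounded set in a finite-dimensional space of test functions. A change of scale gives $\|g\|_*\le C$. The posterior variance is therefore at least $c\,\omega_0(x)^2$, and Theorem 4 applies.

For necessity, take $L=1$ and any prior in $\Omega_2$. By repeating each design point, the effect of the errors on a given linear combination of values of $f$ can be made arbitrarily small. Meanwhile $\omega(x)\ge|g(x)|$ for every $g\in F$ which vanishes on the design. So we may treat the observations as exact.

Suppose that $s=k+1$ is an integer. Restrict $f$ to a coordinate axis, and regard it as a function with values in the Hilbert space $L^2$ of the prior. Its $k$th derivative is Lipschitz, and hence is differentiable at some point $x$. Take the design $x+\delta,\dots,x+(k+2)\delta$ on that axis. Extrapolation by a polynomial of degree $k+1$ recovers $f(x)$ with $L^2$ error $o(\delta^s)$. But $\omega(x)\ge c\delta^s$, by Lemma 2(iii). The prior is not universal.

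Suppose finally that $m\ge2$ and $s>1$. Write $(u,v)$ for the first two coordinates; the others are zero at all points named below. Let $d$ be small and $N$ large, and put $x=(0,d)$, $\Delta=d/N$ and $u_i=(i+\frac12)\Delta$. Given signs $\xi_i$, take the design

$$(i\Delta,0),\quad0\le i\le N+k,\qquad\text{and}\qquad(u_i,\xi_i\Delta^s),\quad0\le i<N.$$

It lies on the graph of $\psi(u)=\Delta^s\sum\xi_i\phi_1((u-u_i)/\Delta)$, where $\phi_1$ is the restriction of $\phi$ to a line through the origin. The Hölder norm of $\psi$ is at most $C$. The function $c\{v-\psi(u)\}\phi$ therefore belongs to $F$, and shows that $\omega(x)\ge cd$ for every choice of signs.

Let $p_i$ be the value at $u_i$ of the polynomial interpolating $f(\cdot,0)$ at $i\Delta,\dots,(i+k)\Delta$. Estimate $f(x)$ by

$$T=f(0,0)+\frac dN\sum_{i<N}\xi_i\Delta^{-s}\{f(u_i,\xi_i\Delta^s)-p_i\}.$$

Put $e_i=\Delta^{-s}\{f(u_i,0)-p_i\}$. Then $Ee_i^2\le C$, the $e_i$ do not depend on the signs, and

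$$T-f(x)=\frac dN\sum_{i<N}\xi_ie_i+e^*.$$

Here $e^*$ is $d$ times a difference of two averages of $\partial f/\partial v$ over $U(0,2d)$, so its $L^2$ norm is at most $Cd^{\min(s,2)}$. Averaging over the signs shows that, for at least one choice of them,

$$E\{T-f(x)\}^2\le Cd^2\{N^{-1}+d^{2\min(s-1,1)}\}.$$

This is an arbitrarily small multiple of $\omega(x)^2$. □

**5. Comments.** Heckman and Woodroofe (1991) compare their approach with three others: pointwise minimax estimation, as in Sacks and Ylvisaker (1978); global minimax estimation; and the use of a single Gaussian prior, as in Wahba (1978). For Hölder classes, Theorem 1 shows that the first two give risks of the same order as the minimax Bayes approach, for every design. Theorem 5 says when a single prior does so too. That theorem concerns the Bayes risk, and does not assert that the Matérn posterior mean is minimax.

The pointwise theory, including (5) and the estimator in Theorem 1(a), goes back to Ibragimov and Khas'minskii (1985) and Donoho (1994). What is new in Theorem 1 is part (b). Global rates for regular designs are due to Stone (1982). Degenerate designs on the line were studied by Gaïffas (2005, 2009) and by Antoniadis, Pensky and Sapatinas (2014), whose lower bounds concern design densities of specified forms.

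For covariate shift, Pathak, Ma and Wainwright (2022) treat $s\le1$ and obtain rates which are sharp over families of pairs $(\tau,\nu)$; see also Kpotufe and Martinet (2021) for classification. Schmidt-Hieber and Zamolodtchikov (2024) obtain local rates for Lipschitz functions on an interval under a doubling condition. These results are expressed through the masses of balls, which do not determine the order of $\omega$ when $s>1$. Theorem 1 applies to each pair $(\tau,\nu)$, each $s$ and each $m$.

There are also general results for convex classes. Neykov (2023) and Prasadan and Neykov (2024) characterize the risk by local entropy when the loss is the $L^2$ norm of the design. Pathak, Wainwright and Xiao (2024) allow other quadratic losses, for ellipsoids. For intersections of ellipsoids, Juditsky and Nemirovski (2018) show that linear estimators are minimax within logarithmic factors. For the classes of Section 2, no such factor is needed. Theorem 2 is an analogue of the hardest rectangle principle of Donoho, Liu and MacGibbon (1990), in a setting with no common diagonalizing basis.

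Several tools are borrowed. Convex sets of Taylor polynomials, and their stability under cutoffs, are central to the work of Fefferman (2005) on Whitney's extension problem. The observation that such a set changes its position relative to $B_{x,\delta}$ at only boundedly many scales is related to the notion of complexity in Carruth, Frei-Pearson, Israel and Klartag (2020). Shvartsman (2017) represents Sobolev spaces as unions of weighted Lipschitz spaces, and the series for $u$ is due to Rubio de Francia (1984). The estimator in Theorem 3 is polyhedral in the sense of Juditsky and Nemirovski (2020), and the testing arguments are standard [Tsybakov (2009)]. The averaging over designs in Theorem 5 follows an idea from Monte Carlo integration [Bakhvalov (1959)].

The constants obtained here are far from exact, and the smoothness class is assumed known. Theorem 2 leaves open the cases $q\le m$ and $p>q$. In particular, it covers the quadratic constraint $q=2$ only on the line.
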